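# Tight Bounds for Shared-Memory Leader Election under Probabilistically Bounded Write Contention

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the solo step complexity of weak leader election when write contention is bounded only in distribution, against an oblivious adversary. Suppose that, for every $m\ge1$, each processor meets contention above $\kappa(m)$ with probability at most $1/m$, where $\kappa\ge 2$ is any nondecreasing function. The optimal complexity for $n$ processors is then, up to absolute constants, the number of iterations of $m\mapsto m\,\kappa(m)$ that lead from $1$ to $n$. This gives tight trade-offs for tail bounds and for all moments of the contention. We also show that, when write stalls are charged along with steps, test-and-set has expected cost $\Theta(\log\log n)$ per processor against an oblivious adversary.

## 1 Introduction

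In leader election, each of up to $n$ asynchronous processors returns *win* or *lose*, and at most one may win. The *weak* version of the problem additionally requires only that a processor running alone wins. Test-and-set is the linearizable version.

Alistarh, Gelashvili and Nadiradze [6] showed that randomization does not speed up weak leader election under bounded write contention. If at most $B$ processors are ever poised to write to one register, then some processor needs $\Omega(\log n/\log B)$ steps when running alone, whatever its coin flips. A tree of splitters matches this bound.

In that theorem the algorithm is randomized, but its contention bound must hold for every outcome of the coins. A randomized algorithm would more naturally keep contention low in expectation, or with high probability. We therefore ask how the step complexity depends on the *distribution* of the contention.

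Let $C_p$ be the largest write contention that processor $p$ meets. An algorithm has *profile* $\kappa$ if $\Pr[C_p>\kappa(m)]\le 1/m$ for every processor $p$, every $m\ge 1$, and every schedule fixed in advance. Here $\kappa:[1,\infty)\to[2,\infty)$ is nondecreasing, and may depend on $n$. Define

$$m_0=1,\qquad m_{a+1}=m_a\,\kappa(m_a),\qquad T_\kappa(n)=\min\{a: m_a\ge n\}.\tag{1}$$

Our main result is that, **for every profile $\kappa$, the optimal expected solo step complexity of weak leader election is $\Theta(T_\kappa(n))$.** The constants do not depend on $\kappa$. The following are special cases, for $B\ge4$ and $q\ge1$.

| Guarantee for each processor | Optimal expected solo steps |
|---|---|
| $C_p\le B$ always (known [6]) | $\Theta\big(1+\frac{\log n}{\log B}\big)$ |
| $\Pr[C_p>B]\le\delta$ | $\Theta\big(1+\frac{\log\min(n,1/\delta)}{\log B}\big)$ |
| $\mathbb E[C_p^q]\le B^q$ | $\Theta\big(1+q\log\big(1+\frac{\log n}{q\log B}\big)\big)$ |
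| $\mathbb E[C_p]\le 4$ | $\Theta(\log\log n)$ |

Thus the logarithmic lower bound persists when the contention guarantee may fail with probability $n^{-\varepsilon}$, for any fixed $\varepsilon>0$. It drops exponentially when only the mean is bounded.

The lower bound also determines the cost of test-and-set when a write is charged one *stall* for each competing write that gets ahead of it. Against an oblivious adversary, the optimal expected number of steps plus write stalls per processor is $\Theta(\log\log n)$. A variant of the sifting algorithm of Alistarh and Aspnes [2] attains this. One can get down to $O(\log^* n)$ expected steps [14], but we show that any algorithm doing so incurs $n^{2^{-O(\log^* n)}}$ expected stalls, which exceeds every polylogarithm.

The argument of [6] does not extend to this setting. It fixes the coins, and then repeatedly erases processors that are about to meet. The resulting schedule depends on the coins, so a probabilistic guarantee says nothing about it. An oblivious adversary cannot tell which processors will meet, and processors that do meet may go on to warn all the others.

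We instead run a random set of processors in lock step, let them interact, and measure how sensitive each processor and register is to adding a few more random participants. If a small random addition is likely to create a new writer for a register, then many such additions together create many simultaneous writers. The profile rules this out, which limits how fast sensitivity can grow.

For the upper bound, independent coin flips at a shared register do not suffice, because the resulting contention has too heavy a tail for slowly growing profiles. We therefore sift inside a tree of splitters, whose degree caps the contention deterministically.

## 2 Related Work

The deterministic $\Omega(\log n/\log B)$ bound goes back to Yang and Anderson [19]; see also Attiya and Ellen [8]. Its randomized form [6] is the closest result to ours. Alistarh, Ellen and Fedorov [5] proved an $\Omega(\log n/(\log\log n+\log Q))$ bound when at most $Q$ distinct *values* can be pending at a register. That bound is incomparable with ours. Alistarh and Ellen [4] recently showed that, without a restriction on contention, obstruction-free test-and-set has constant solo step complexity. All the lower bounds above restrict contention in every execution.

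Against an adaptive adversary, test-and-set can be solved in logarithmic expected time [1, 3]. Against an oblivious adversary, Alistarh and Aspnes [2] obtained $O(\log\log n)$ steps, and Giakkoupis and Woelfel [14] obtained $O(\log^* n)$. These analyses do not charge for contention. Both of our algorithms use the sifting idea of [2], in which a few random processors write and the others leave if they see a write. The second also reads before each probabilistic write, as in [7, 9].

Stalls were introduced by Dwork, Herlihy and Waarts [13], and queued-write PRAMs by Gibbons, Matias and Ramachandran [15]. Bender et al. [9] study queued writes under a roughly synchronous scheduler. For several primitives, including test-and-set, they prove expected latency $\Omega(\log n/\log(ML))$ given space $M$ and high-probability latency $L$. Our lower bound concerns asynchronous executions and places no limit on space.

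The idea of combining many changes, each of which causes a write, to force a write conflict comes from the CREW PRAM lower bound of Cook, Dwork and Reischuk [11]. Dietzfelbinger, Kutyłowski and Reischuk [12] used polynomial degree to treat PRAMs with a worst-case bound on concurrent writes. Section 4 gives an average-case counterpart of the argument of [11], using a one-sided form of noise sensitivity [10].

## 3 Model, Preliminaries, and Problem Statement

There are $n\ge2$ processors with identifiers in $[n]=\{1,\dots,n\}$. They share finitely many atomic registers of arbitrary size, and a *step* is a read or a write. Each processor has a private sequence of coin flips. Once the coins $c$ of all processors are fixed, the state of a processor determines the step it is *poised* to take. Logarithms are base 2, and $y^+=\max(y,0)$.

A *schedule* is a sequence of identifiers, chosen independently of the coins. The processors appearing in it are the *participants*. A processor that has returned skips its remaining turns. A *solo execution* starts in the initial configuration and has one participant. The *expected solo step complexity* is the maximum, over processors, of the expected length of the solo execution.

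**Definition 1 (Weak Leader Election [6]).** Processors return *win* or *lose*. No execution has two winners, and a processor returns *win* in its solo executions.

For a participant $p$, we use two measures of interference.

- The *contention* $C_p$ is the maximum, over configurations where $p$ is poised to write, of the number of participants poised to write to the same register, including $p$. It is $0$ if there is no such configuration.
- The number of *stalls* $Y_p$ counts the writes that other processors apply to a register while $p$ is poised to write to it.

As in [6], reads neither cause nor incur stalls. Every probabilistic guarantee below is required for each fixed schedule and each participant separately. Profiles and $T_\kappa(n)$ are as defined in Section 1. Since $\kappa\ge2$, we have $m_{a+1}\ge 2m_a$.

The lower bound uses only the following schedules. For $S\subseteq[n]$, the *lock-step execution* $E(S)$ proceeds in rounds. In each round, the members of $S$ take one turn each, in increasing order of identifier. The *rank* of a write is its position among the writes to the same register in the same round. Let $R_p$ be the largest rank of a write by $p$, or $0$ if $p$ never writes.

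All writers of a round are already poised when the round begins. Hence $R_p\le C_p$ and $R_p\le Y_p+1$. In particular, an algorithm with profile $\kappa$ satisfies

$$\Pr_c[\,R_p>\kappa(m)\text{ in }E(S)\,]\le 1/m\qquad\text{for all }S\subseteq[n],\ p\in S,\ m\ge1.\tag{2}$$

## 4 Stability of Lock-Step Executions

For $\tau>0$, let $\mu_\tau$ be the distribution of a set that contains each processor independently with probability $1-e^{-\tau/n}$. Such a set has expected size at most $\tau$. The union of independent samples from $\mu_\sigma$ and $\mu_\tau$ has distribution $\mu_{\sigma+\tau}$. All random sets below are independent of the coins.

Fix the coins. For a processor or register $x$, let $s_i(x,S)$ be its state or value after $i$ rounds of $E(S)$. Processors outside $S$ have a special state, *absent*. Define the *sensitivity*

$$f_i(S,\tau)=\max_x\ \Pr_{Z\sim\mu_\tau}\big[s_i(x,S\cup Z)\ne s_i(x,S)\big].$$

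The maximum is taken after fixing the coins and $S$. It therefore covers whichever register a processor chooses to read next in $E(S)$.

**Definition 2.** For $k\ge1$, round $i$ is *$k$-stable* if, for all $0<\sigma,\tau\le k$,

$$\mathbb E_{c,\ S\sim\mu_\sigma}\big[(f_i(S,\tau)-\tau/k)^+\big]\le 1/k.$$

Since $f_0(S,\tau)\le\tau/n$, round $0$ is $k$-stable for every $1\le k\le n$. The next lemma bounds the loss of stability in one round.

**Lemma 1.** *Assume (2). Let $\ell\ge1$, $K=\lfloor\kappa(128\ell^2)\rfloor$, and $k=64K\ell$. If round $i$ is $k$-stable, then round $i+1$ is $\ell$-stable.*

*Proof.* Fix $0<\sigma,\tau\le\ell$. Put $m=128\ell^2$ and $L=\lceil k/(4\tau)\rceil\ge2$. Then

$$(L-1)\tau\le k/4,\qquad 1/L\le4\tau/k,\qquad \sigma+L\tau\le 2\ell+k/4\le k.$$

Draw $S\sim\mu_\sigma$ and $Z_1,\dots,Z_L\sim\mu_\tau$ independently. Let $U=S\cup Z_1\cup\dots\cup Z_L$.

*Exceptional events.* For a set $A$, let $W_r(A)$ be the set of processors that write to register $r$ in round $i+1$ of $E(A)$. Let $D(A)$ be the number of processors with $R_p>K$ in $E(A)$. For every register $r$,

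$$|W_r(A)|\le K+D(A).$$

Ranks are integers, so (2) gives $\mathbb E_c[D(A)]\le|A|/m$.

Call the pair $(c,S)$ *regular* if $D(S)=0$ and $\mathbb E[D(U)\mid c,S]\le K$. We have $\mathbb E|S|\le\ell$ and $\mathbb E|U|\le k$, so Markov's inequality gives

$$\Pr[(c,S)\text{ is not regular}]\le\frac{\ell}{m}+\frac{k}{mK}=\frac{65}{128\ell}.\tag{3}$$

Given the coins, call a set $A$ *firm* if $f_i(A,(L-1)\tau)\le1/2$. Let

$$b=\Pr[\,S\cup Z_1\text{ is not firm}\mid c,S\,].$$

If $A$ is not firm, then $f_i(A,(L-1)\tau)$ exceeds $(L-1)\tau/k$ by more than $1/4$. Since $S\cup Z_1\sim\mu_{\sigma+\tau}$ and $\sigma+\tau\le k$, stability and Markov's inequality give

$$\mathbb E[b]\le4/k.\tag{4}$$

Now fix a regular pair $(c,S)$ and write $f=f_i(S,\tau)$. Until the final averaging step, probabilities are over $Z_1,\dots,Z_L$ only.

*New writers.* Fix a register $r$. For a processor $u$ and $j\in[L]$, let $F_{u,j}$ be the event that

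$$S\cup Z_j\text{ is firm},\qquad u\in W_r(S\cup Z_j),\qquad s_i(u,S\cup Z_j)\ne s_i(u,S).$$

For fixed $u$, these $L$ events are independent and have a common probability $\pi_u\le f$.

Let $G_{u,j}$ be the event that $F_{u,j}$ holds and $s_i(u,U)=s_i(u,S\cup Z_j)$. The union of the sets $Z_{j'}$ with $j'\ne j$ is independent of $Z_j$ and has distribution $\mu_{(L-1)\tau}$. Firmness therefore gives $\Pr[G_{u,j}]\ge\pi_u/2$. Moreover, $G_{u,j}$ implies $u\in W_r(U)$, because the state of $u$ determines its next step.

Let $N_u$ count the indices $j$ for which $G_{u,j}$ holds. Then $\mathbb E[N_u]\ge L\pi_u/2$. Since $G_{u,j}\subseteq F_{u,j}$, we also have $\mathbb E[N_u^2]\le L\pi_u+L^2\pi_u^2$. If $\pi_u>0$, the Cauchy–Schwarz inequality gives

$$\Pr[u\in W_r(U)]\ \ge\ \Pr[N_u>0]\ \ge\ \frac{\mathbb E[N_u]^2}{\mathbb E[N_u^2]}\ \ge\ \frac{\pi_u}{4(1/L+\pi_u)}\ \ge\ \frac{\pi_u}{4(1/L+f)}.$$

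By regularity, $\mathbb E|W_r(U)|\le2K$. Summing over $u$ yields

$$\sum_u\pi_u\le 8K(1/L+f).\tag{5}$$

*One round.* Call $r$ *affected* if some $u\in W_r(S)\cup W_r(S\cup Z_1)$ has $s_i(u,S\cup Z_1)\ne s_i(u,S)$. In that case, at least one of the following occurs:

- one of the at most $K$ members of $W_r(S)$ has different states in the two executions;
- $S\cup Z_1$ is not firm;
- some event $F_{u,1}$ holds.

By (5),

$$\Pr[r\text{ is affected}]\le Kf+b+8K(1/L+f).\tag{6}$$

Suppose that $r$ is not affected, and has the same value after round $i$ in $E(S)$ and $E(S\cup Z_1)$. Then the same processors write the same values to $r$ in round $i+1$ of both executions. Turns follow the order of identifiers. So $r$ ends the round with the same value in both, and a processor that reads $r$ in both obtains the same response.

Next consider a processor $p$. Except with probability at most $f$, its state after round $i$ is the same in both executions. Its state after round $i+1$ can then differ only if it performs a read and obtains different responses. The register it reads is determined by $(c,S)$, so (6) applies to that register.

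Using $K\ge2$, we conclude that

$$f_{i+1}(S,\tau)\le 2f+9Kf+8K/L+b\le 10Kf+32K\tau/k+b.$$

Let $\eta=(f-\tau/k)^+$. Since $42K/k\le1/\ell$, every regular pair satisfies

$$(f_{i+1}(S,\tau)-\tau/\ell)^+\le10K\eta+b.$$

*Averaging.* For a pair that is not regular, the left side is at most $1$. Stability of round $i$ gives $\mathbb E[\eta]\le1/k$. Together with (3) and (4), this yields

$$\mathbb E_{c,S}\big[(f_{i+1}(S,\tau)-\tau/\ell)^+\big]\le\frac{10K+4}{64K\ell}+\frac{65}{128\ell}\le\frac{89}{128\ell}<\frac1\ell.\qquad\square$$

## 5 Lower Bound for the Randomized Solo Step Complexity

We first show that few processors can decide while the execution is stable.

**Lemma 2.** *Suppose that round $t$ of a weak leader election algorithm is $k$-stable, where $1\le k\le n$. Then a uniformly random processor, running solo, returns within $t$ steps with probability at most $14/k$.*

*Proof.* Fix the coins, and let $Q$ be the set of processors that return within $t$ solo steps. Each of them wins when it runs solo. For every processor $p$, put

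$$\eta_p=\big(f_t(\{p\},k/2)-1/2\big)^+.$$

Draw $Z\sim\mu_{k/2}$. A processor $p$ belongs to $Z$ with probability $1-e^{-k/(2n)}\ge k/(4n)$. Conditioned on this event, $Z$ is distributed as the union of $\{p\}$ and a sample from $\mu_{k/2}$. So, if $p\in Q$, it wins in $E(Z)$ with conditional probability at least $1/2-\eta_p$. There is at most one winner, and therefore

$$\frac{k}{4n}\sum_{p\in Q}\Big(\frac12-\eta_p\Big)\le1,\qquad\text{which gives}\qquad |Q|\le\frac{8n}{k}+2\sum_{p\in[n]}\eta_p.$$

Each singleton has $\mu_1$-probability $(e^{1/n}-1)/e\ge1/(en)$. Stability with $\sigma=1$ and $\tau=k/2$ thus gives $\mathbb E_c[\sum_p\eta_p]\le en/k$. Hence $\mathbb E|Q|/n\le(8+2e)/k<14/k$. $\square$

**Theorem 1.** *Consider a weak leader election algorithm with profile $\kappa$, or more generally one satisfying (2). Let $t\ge0$ be an integer with $16t+8\le T_\kappa(n)$. Then a uniformly random processor, running solo, returns within $t$ steps with probability at most $14\cdot2^{-t}$. In particular, the expected solo step complexity is $\Omega(T_\kappa(n))$.*

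*Proof.* Let $\ell_0=2^t$ and $\ell_{j+1}=64\,\ell_j\lfloor\kappa(128\ell_j^2)\rfloor$. We claim that

$$128\ell_j^2\le m_{2t+7+14j}.$$

For $j=0$, this follows from $m_a\ge2^a$. If $128\ell_j^2\le m_a$, then

$$128\ell_{j+1}^2\le2^{12}\,m_a\,\kappa(m_a)^2\le2^{12}\,m_{a+2}\le m_{a+14},$$

which proves the claim.

It follows that $\ell_0\le\ell_t\le m_{16t+7}<n$, so round $0$ is $\ell_t$-stable. By $t$ applications of Lemma 1, round $t$ is $\ell_0$-stable. Lemma 2 gives the probability bound.

For the last assertion, suppose first that $T_\kappa(n)\ge88$, and take $t=\lfloor(T_\kappa(n)-8)/16\rfloor\ge5$. Some processor then needs more than $t$ solo steps with probability at least $1/2$. If $T_\kappa(n)<88$, it suffices to note that at most one processor can ever win without taking a step. $\square$

## 6 A Matching Upper Bound for Weak Leader Election

**Theorem 2.** *For every $n$ and every profile $\kappa$, there is a weak leader election algorithm with profile $\kappa$ in which each processor returns within $O(T_\kappa(n))$ of its own steps, in every execution.*

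We use the splitter [16, 17]. It has a register *race*, initially $\bot$, and a register *door*, initially open. A processor performs the following steps.

1. Write its name to *race*.
2. Read *door*, and lose if it is closed.
3. Close *door*.
4. Read *race*. Win if it holds the processor's own name, and lose otherwise.

Among processors with distinct names, at most one wins. A processor wins if it completes all four steps before anyone else writes to the splitter.

Let $\mathrm{Tree}(N,K)$ be a complete $K$-ary tree of height $h=\lceil\log N/\log K\rceil$, with a splitter at each internal node, as in [6]. Processors with distinct names in $[N]$ start at the corresponding leaves and climb for as long as they win. At most one wins at the root. At most $K$ processors enter any node, so contention never exceeds $K$.

Our building block is $\mathrm{Reduce}(N,K,d)$, for an integer $d\ge2$. It uses copies of $\mathrm{Tree}(N,K)$ numbered $0,1,\dots,d^2$. Processors enter with distinct names in $[N]$. A processor that loses at any splitter returns *lose*.

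- **Sifting.** With probability $1/d$, the processor becomes a *scout* and climbs tree $0$. Otherwise it becomes a *watcher*. A watcher follows the same path, but at each node it only reads *race* four times, and it returns *lose* if it sees a value other than $\bot$. Scouts and watchers that get past the root are *survivors*.
- **Renaming.** A survivor chooses $j\in[d^2]$ uniformly and climbs tree $j$. If it wins at the root, it leaves with the new name $j$.

New names are distinct, and a processor running solo obtains one. Each processor takes at most $8h$ steps, and contention is at most $K$.

**Lemma 3.** *Fix the entering processors, their names, and the schedule. The probability that a given processor meets contention greater than $1$ in $\mathrm{Reduce}(N,K,d)$ is at most $2/d$.*

*Proof.* Fix a processor $p$ and the roles of all the others. Let $E$ and $E'$ be the executions in which $p$ is a watcher and a scout, respectively. We claim that if $p$ survives in $E$, then it survives in $E'$.

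Let $v_1,\dots,v_h$ be the nodes on $p$'s path, from the bottom up. Let $t_a$ be the position of $p$'s $(4a)$-th turn in the schedule. In $E$, processor $p$ reads $\bot$ at $v_a$ at time $t_a$. A scout's first step at a node is a write to *race*, so no scout takes a step at $v_a$ before $t_a$ in $E$.

We show by induction on $a$ that, in $E'$, processor $p$ wins at $v_a$ at time $t_a$. The child of $v_a$ on $p$'s path is either $p$'s leaf or a node that $p$ has won. No other scout arrives from it. Within the subtree of any other child, the scouts behave identically in $E$ and $E'$, since only they write there. A scout arriving from such a subtree takes its first step at $v_a$ at the same time in both executions, hence after $t_a$. So $p$ completes the splitter at $v_a$ before anyone else writes to it, and wins. This proves the claim.

The role of $p$ is independent of the other roles, so the claim gives

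$$\Pr[p\text{ is a surviving watcher}]\le(d-1)\Pr[p\text{ is a surviving scout}].$$

At most one scout survives. Summing over $p$ shows that the expected number of survivors is at most $d$.

A processor meets contention greater than $1$ only if it is a scout, or if another survivor chooses the same renaming tree. The first event has probability $1/d$. The choices of trees are independent of the set of survivors, so the second has probability at most $d/d^2=1/d$. $\square$

*Proof of Theorem 2.* Define

$$y_0=2,\qquad K_j=\lfloor\kappa(y_j)\rfloor,\qquad y_{j+1}=y_j^2K_j,\qquad d_j=4y_j,\qquad N_j=d_j^2.$$

Let $J$ be the least index with $y_J\ge n$. Identifiers serve as names in $[N_J]$. A processor runs $\mathrm{Reduce}(N_{j+1},K_j,d_j)$ for $j=J-1,\dots,0$, with fresh registers and coins in each phase. If it has not lost, it now has a name in $[64]$, and it returns the outcome of climbing $\mathrm{Tree}(64,2)$. This solves weak leader election.

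*Contention.* Condition on the coins of the phases executed before phase $j$. This fixes the processors that enter phase $j$, their names, and the times of their remaining turns. So Lemma 3 applies to each phase.

Contention above $\kappa(m)\ge2$ can occur only in a phase with $K_j>\kappa(m)$, which forces $y_j>m$. The numbers $y_j$ at least double, so

$$\Pr[C_p>\kappa(m)]\le\sum_{j:\,y_j>m}\frac{2}{4y_j}\le\frac1m.$$

*Steps.* Write $T=T_\kappa(n)$. We have $y_{j+1}\ge 2y_jK_j\ge y_j\kappa(y_j)$. By induction $y_j\ge m_j$, and so $J\le T$.

For $j<J$, let $\nu_j$ be the number of terms of the sequence (1) in the interval $[\sqrt{y_j},y_j)$. These intervals are disjoint and lie below $n$, so $\sum_j\nu_j\le T$.

The sequence passes from below $\sqrt{y_j}$ to at least $y_j$ in $\nu_j+1$ multiplications, each by at most $\kappa(y_j)$. Since $\kappa(y_j)\le K_j^2$, this gives

$$\log y_j\le2(\nu_j+1)\log\kappa(y_j)\le4(\nu_j+1)\log K_j.$$

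The trees of phase $j$ therefore have height

$$\left\lceil\frac{4+4\log y_j+2\log K_j}{\log K_j}\right\rceil\le23+16\nu_j.$$

These heights sum to at most $39T$, so each processor takes $O(T)$ steps. $\square$

This algorithm allows all participants to lose. To exclude that outcome, send its losers into the randomized tournament of [1], and let the tournament's winner face the weak winner in a two-processor election [18]. Each added register has a single writer per execution. The result is a randomized wait-free leader election algorithm, not necessarily linearizable, with the same profile and $O(T_\kappa(n))$ expected solo steps.

## 7 Consequences for Tails, Moments, and Stalls

**Corollary 1.** *The optimal expected solo step complexity of weak leader election is:*

1. *$\Theta\big(1+\frac{\log\min(n,1/\delta)}{\log B}\big)$ under the guarantee $\Pr[C_p>B]\le\delta$, for $B\ge2$ and $0<\delta\le1$;*
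2. *$\Theta\big(1+q\log\big(1+\frac{\log n}{q\log B}\big)\big)$ under the guarantee $\mathbb E[C_p^q]\le B^q$, for $B\ge4$ and $q\ge1$.*

*The guarantees are against an oblivious adversary, and the constants are absolute.*

*Proof.* Since $C_p\le n$, the first guarantee is equivalent to the profile that equals $B$ for $m\le1/\delta$ and $\max(B,n)$ otherwise. The sequence (1) grows by factors of $B$ until it exceeds $1/\delta$. One more iteration then takes it past $n$. Theorems 1 and 2 give the first bound.

For the profile $\kappa(m)=Bm^{1/q}$, we have $\log m_a=q\log B\cdot((1+1/q)^a-1)$. Hence

$$T_\kappa(n)=\left\lceil\frac{\log\big(1+\frac{\log n}{q\log B}\big)}{\log(1+1/q)}\right\rceil.\tag{7}$$

By Markov's inequality, the moment guarantee implies this profile. Theorem 1 gives the lower bound.

For the upper bound, apply Theorem 2 to the profile $(B/2)\,m^{1/(2q)}$. Then $\Pr[(2C_p/B)^q>y]\le y^{-2}$ for all $y\ge1$. Integrating gives $\mathbb E[C_p^q]\le2(B/2)^q\le B^q$. Since $2q\log(B/2)\ge q\log B$, formula (7) with parameters $B/2$ and $2q$ gives the stated number of steps. $\square$

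We now turn to one-shot test-and-set, where the first operation in the linearization returns *win* and all others return *lose*. Any implementation also solves weak leader election.

**Theorem 3.** *Against an oblivious adversary, the following hold.*

1. *If a weak leader election algorithm has expected solo step complexity $s$, and each processor incurs at most $B$ write stalls in expectation, then $B+2\ge n^{2^{-O(s)}}$.*
2. *There is a randomized wait-free linearizable test-and-set in which each processor takes $O(\log\log n)$ steps and incurs $O(1)$ write stalls, both in expectation.*

*Hence, for both problems, the optimal expected number of steps plus write stalls per processor is $\Theta(\log\log n)$.*

*Proof.* For part 1, recall that $R_p\le Y_p+1$. By Markov's inequality, (2) holds with $\kappa(m)=(B+2)m$. Theorem 1 and (7) give

$$s=\Omega\Big(\log\Big(1+\frac{\log n}{\log(B+2)}\Big)\Big),$$

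which rearranges to the claim. In particular, either $B\ge\log\log n$ or $s=\Omega(\log\log n)$.

For part 2, we modify the algorithm of [2]. The usual way to obtain linearizability is a single entry gate, but all $n$ processors could stall at that gate. We let each sifting level act as a gate instead.

Let $n_1=n$ and $n_{i+1}=n_i^{3/4}$. Let $\lambda$ be the first index with $n_\lambda<2^{24}$, so that $\lambda=O(\log\log n)$. Put $\rho_i=n_i^{-2/3}$ for $i<\lambda$, and $\rho_\lambda=1$. Level $i$ has a bit $G_i$, initially $0$. At levels $i=1,\dots,\lambda$, a processor does the following.

1. Read $G_i$, and lose if it is $1$.
2. Flip a coin with heads probability $\rho_i$. On heads, write $1$ to $G_i$. On tails, read $G_i$ again, and lose if it is $1$.

A processor that passes all levels returns the result of a backup object. For this we use the RatRace algorithm [3], a randomized wait-free test-and-set from registers in which each of $k$ participants takes $O(\log(k+1))$ expected steps.

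*Survivors.* Let $V_i$ be the number of processors that reach level $i$, and write $\|V\|=\sqrt{\mathbb E[V^2]}$. We show that $\|V_i\|\le n_i$ for $i\le\lambda$. This is clear for $i=1$.

For $i<\lambda$, condition on the coins of the earlier levels. This fixes the entrants of level $i$ and the times of their turns. Give each entrant its coin in advance. Order the entrants that have two more turns by the time of the second turn.

After the second turn of the first entrant holding heads, $G_i=1$: that entrant has either read $1$ or written it. So every tails entrant that passes the level precedes the first heads. The number of such entrants is dominated by a geometric variable with second moment at most $2/\rho_i^2$. The number of heads has conditional second moment at most $(\rho_iV_i+1)^2$. By the triangle inequality and $n_i\ge2^{24}$,

$$\|V_{i+1}\|\le\rho_in_i+1+\sqrt2/\rho_i\le4n_i^{2/3}\le n_{i+1}.$$

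*Cost.* At level $i$, one entrant stalls another at most once, and only if both hold heads. For $i<\lambda$, a given processor therefore incurs at most $\rho_i^2n_i=n_i^{-1/3}$ expected stalls. These terms sum to $O(1)$, because $n_i/n_{i+1}\ge64$. Level $\lambda$ contributes at most $\mathbb E[V_\lambda]=O(1)$.

The expected total number of steps in the backup is $O(\mathbb E[V_\lambda^2])=O(1)$. This bounds both the steps and the stalls of any one processor there. Outside the backup, a processor takes at most $2\lambda$ steps.

*Linearizability.* At most one processor wins. If none loses, there is nothing more to prove. Otherwise, let $\theta$ be the time of the first *lose* response. Some bit $G_i$ equals $1$ at time $\theta$, since the loser has either read a $1$ or written $G_\lambda$. Thus every processor that gets past the first read of level $i$ was invoked before $\theta$.

We choose a processor $w$ as follows.

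- If some processor reaches the backup, let $w$ be the backup's winner if there is one. Otherwise let $w$ be an entrant of the backup that has not returned. One exists, since the entrants cannot all lose.
- If no processor reaches the backup, let $w$ be a writer of the highest-indexed bit that is ever set. It does not lose, since all later bits remain $0$.

In both cases $w$ was invoked before $\theta$, it does not lose, and no other processor wins. Linearize $w$ at its invocation and each loser at its response. $\square$

## 8 Conclusion

Against an oblivious adversary, the recurrence $m\mapsto m\,\kappa(m)$ determines the solo step complexity of weak leader election for every contention profile. Constant profiles give the logarithmic trade-off of [6], and linear profiles give the $\Theta(\log\log n)$ cost of sifting, which is optimal for test-and-set once write stalls are counted.

The lower bounds hold a fortiori when the contention guarantee is required against an adaptive adversary. The upper bounds rely on obliviousness, and the corresponding characterization for an adaptive adversary remains open. It would also be interesting to know whether Lemma 1 has an analogue for the value contention of [5], where many processors may write the same value at no cost.

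## References

[1] Y. Afek, E. Gafni, J. Tromp, P. Vitányi. Wait-free test-and-set. WDAG, 1992.

[2] D. Alistarh, J. Aspnes. Sub-logarithmic test-and-set against a weak adversary. DISC, 2011.

[3] D. Alistarh, H. Attiya, S. Gilbert, A. Giurgiu, R. Guerraoui. Fast randomized test-and-set and renaming. DISC, 2010.

[4] D. Alistarh, F. Ellen. An obstruction-free implementation of test-and-set from registers with constant solo step complexity. arXiv:2612.04240, 2026.

[5] D. Alistarh, F. Ellen, A. Fedorov. An almost-logarithmic lower bound for leader election with bounded value contention. DISC, 2025.

[6] D. Alistarh, R. Gelashvili, G. Nadiradze. Lower bounds for shared-memory leader election under bounded write contention. DISC, 2021. Revised version: arXiv:2108.02802.

[7] J. Aspnes. A modular approach to shared-memory consensus, with applications to the probabilistic-write model. *Distributed Computing*, 2012.

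[8] H. Attiya, F. Ellen. *Impossibility Results for Distributed Computing*. Morgan & Claypool, 2014.

[9] M. A. Bender, G. E. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman, R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.

[10] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 1999.

[11] S. Cook, C. Dwork, R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM Journal on Computing*, 1986.

[12] M. Dietzfelbinger, M. Kutyłowski, R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. *Journal of Computer and System Sciences*, 1994.

[13] C. Dwork, M. Herlihy, O. Waarts. Contention in shared memory algorithms. *Journal of the ACM*, 1997.

[14] G. Giakkoupis, P. Woelfel. Efficient randomized test-and-set implementations. *Distributed Computing*, 2019.

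[15] P. B. Gibbons, Y. Matias, V. Ramachandran. The queue-read queue-write PRAM model: accounting for contention in parallel algorithms. *SIAM Journal on Computing*, 1998.

[16] L. Lamport. A fast mutual exclusion algorithm. *ACM Transactions on Computer Systems*, 1987.

[17] M. Moir, J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. *Science of Computer Programming*, 1995.

[18] J. Tromp, P. Vitányi. Randomized two-process wait-free test-and-set. *Distributed Computing*, 2002.

[19] J.-H. Yang, J. H. Anderson. Time bounds for mutual exclusion and related problems. STOC, 1994.
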